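\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}

\newcommand{\R}{\mathbb R}
\newcommand{\Sbb}{\mathbb S}
\newcommand{\C}{\mathcal C}
\newcommand{\D}{\mathcal D}
\newcommand{\Sc}{\mathcal S}
\newcommand{\db}{\mathbf d}
\newcommand{\e}{\mathbf e}
\newcommand{\f}{\mathbf f}
\newcommand{\h}{\mathbf h}
\newcommand{\ub}{\mathbf u}
\newcommand{\w}{\mathbf w}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\A}{\mathbf A}
\newcommand{\B}{\mathbf B}
\newcommand{\E}{\mathbf E}
\newcommand{\F}{\mathbf F}
\newcommand{\G}{\mathbf G}
\newcommand{\Hb}{\mathbf H}
\newcommand{\I}{\mathbf I}
\newcommand{\Lb}{\mathbf L}
\newcommand{\M}{\mathbf M}
\newcommand{\N}{\mathbf N}
\newcommand{\U}{\mathbf U}
\newcommand{\X}{\mathbf X}
\newcommand{\Z}{\mathbf Z}
\newcommand{\Sig}{\boldsymbol\Sigma}
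\newcommand{\Bf}{\mathfrak B}
\newcommand{\tr}{\mathrm{tr}}

\title{A short proof of the mixed-integer linear formulation\\ of optimal exact design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Harman and Rosa proved that optimal exact designs for a class of minimax criteria, which contains $A$-, $I$-, $G$- and $MV$-optimality, are the solutions of a mixed-integer linear program. The substance of their result is a family of a priori bounds on the optimal covariance matrix. We give a simpler proof that does not use their matrix trace inequality. The formulation itself follows from the fact that no entry of a nonnegative definite matrix exceeds the largest diagonal entry in absolute value. All six of their analytical bounds, with unchanged constants, follow from the convexity of the variance. As by-products, we solve their semidefinite bounding problems for $I$-optimality in closed form and remove the need for an initial design.
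\end{abstract}

\section{Introduction}

An optimal exact design allocates a given number of trials so that the parameters of a regression model are estimated as precisely as possible (e.g., \citealp{Atkinson}). Such designs are usually sought numerically. When a certificate of optimality is required, the available tools include branch and bound \citep{Welch}, mixed-integer second-order cone programming \citep{SagnolHarman} and mixed-integer convex methods \citep{Hendrych}.

\citet{HR} showed that mixed-integer \emph{linear} programming (MILP) suffices for a large class of criteria. They treat the covariance matrix as a variable and linearize its products with the design variables by the inequalities of \citet{McCormick}. The same device had been applied to power networks by \citet{Bhela19,Bhela21} and to Bayesian sampling by \citet{Okasaki}. It requires finite \textbf{covariance bounds}, that is, intervals known in advance to contain the entries of the optimal covariance matrix. Harman and Rosa derive these from an inequality between a trace and an eigenvalue (their Lemma~1), which they prove using the pseudoinverse of a matrix square root. We know of no other proof of their result.

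\bigskip
In this paper, we replace that inequality by two elementary observations. The first is that the criterion bounds the variances, and hence the covariances, of the estimators of a spanning set of linear functions of the parameters. This alone proves the MILP formulation. A related use of the Cauchy--Schwarz inequality, relying on a prior precision matrix, appears in Section~3.2 of \citet{Okasaki}. The second is that the variance of a weighted average is at most the weighted average of the variances. This yields the particular bounds of Harman and Rosa. The idea comes from the geometry of \citet{Elfving}; see \citet{Sagnol} for its multiresponse version. The linearization is not new, and we verify it only for completeness.

The rest of this section fixes the notation and the problem. Section~\ref{sMILP} proves the MILP formulation together with Theorem~3 of \citet{HR}, and Section~\ref{sBounds} proves their Theorems~1 and~2. These two sections contain the entire proof. Section~\ref{sExt} presents two extensions, and Section~\ref{sDisc} compares the arguments.

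\subsection{Notation}

We write $\Sbb^m$ for the symmetric $m\times m$ matrices, $\Sbb^m_+$ for the nonnegative definite ones, $\I_m$ for the identity and $\e_j$ for its $j$-th column. We set $\E_{jk}=(\e_j,\e_k)$ and $\{1{:}n\}=\{1,\ldots,n\}$. A matrix $\A$ has transpose $\A'$, column space $\C(\A)$, Moore--Penrose inverse $\A^+$ and, if symmetric, largest eigenvalue $\lambda_{\max}(\A)$. The Euclidean and $\ell_1$ norms are $\|\cdot\|$ and $\|\cdot\|_1$. Inequalities between matrices are \emph{entrywise}. The entries of $\Sig$ are $c_{jk}$. We use the Cauchy--Schwarz inequality in the form
\begin{equation}\label{eCS}
|a_{jk}|\le (a_{jj}a_{kk})^{1/2}\quad\text{for every nonnegative definite matrix }(a_{jk}).
\end{equation}

\subsection{Optimal designs}

Let $\f_1,\ldots,\f_n\in\R^m$ be the regressors of a linear model with uncorrelated errors of unit variance. A design of size $N$ is an element of $\D=\{\db\in\{0,1\}^n:\sum_i d_i=N\}$. As in \citet{HR}, replications are covered by listing a regressor several times. The information matrix is $\M(\db)=\sum_i d_i\f_i\f_i'$, and its inverse is the covariance matrix of the least-squares estimator.

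Let $\B_\ell$, $\ell\in\{1{:}K\}$, be $m\times s_\ell$ matrices such that $\B=(\B_1,\ldots,\B_K)$ has rank $m$. The criterion is
\[
\Phi_\Bf(\M)=\max_{\ell}\tr(\B_\ell'\M^{-1}\B_\ell).
\]
We allow a finite, possibly empty, system of linear \emph{side constraints} on $(\db,\Sig)$. A design is \emph{admissible} if $\M(\db)$ is nonsingular and $(\db,\M^{-1}(\db))$ satisfies them. It is \emph{optimal} if it minimizes $\Phi_\Bf(\M(\db))$ among the admissible designs.

Fix an admissible design $\db_0$, and put $\alpha=\Phi_\Bf(\M(\db_0))$. The covariance matrix of every optimal design then lies in
\[
\Sc_\alpha=\bigl\{\Sig\in\Sbb^m_+:\ \tr(\B_\ell'\Sig\B_\ell)\le\alpha\ \text{ for all }\ell\in\{1{:}K\}\bigr\}.
\]
The semidefinite programming (SDP) bounds of Harman and Rosa are the minimum and the maximum of $c_{jk}$ over $\Sc_\alpha$.

\section{MILP formulation}\label{sMILP}

Choose any $\Hb=(\h_1,\ldots,\h_m)$ with $\B\Hb=\I_m$, for instance $\Hb=\B'(\B\B')^{-1}$, and let $\Sig\in\Sc_\alpha$. The matrix $\B'\Sig\B$ is nonnegative definite, and its diagonal entries are at most $\alpha$. By \eqref{eCS}, all of its entries lie in $[-\alpha,\alpha]$. Since $\e_j=\B\h_j$, we obtain
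\begin{equation}\label{eBox}
|c_{jk}|=|\h_j'(\B'\Sig\B)\h_k|\le\alpha\|\h_j\|_1\|\h_k\|_1,\qquad j,k\in\{1{:}m\}.
\end{equation}

Now let $\Lb,\U\in\R^{m\times m}$ be any matrices such that $\Lb\le\M^{-1}(\db^*)\le\U$ for every optimal design $\db^*$. We call such a pair \emph{valid}; \eqref{eBox} provides one. In matrix notation, the program of Harman and Rosa reads
\begin{subequations}\label{eMILP}
\begin{align}
\min\quad&\varphi\notag\\
\text{s.t.}\quad&\varphi\ge\tr(\B_\ell'\Sig\B_\ell),\quad \ell\in\{1{:}K\},\label{eObj}\\
&\textstyle\sum_{i=1}^n\f_i\f_i'\Z_i=\I_m,\label{eInv}\\
&d_i\Lb\le\Z_i\le d_i\U,\quad (1-d_i)\Lb\le\Sig-\Z_i\le(1-d_i)\U,\quad i\in\{1{:}n\}.\label{eMc}
\end{align}
\end{subequations}
The variables are $\varphi\in\R$, $\db\in\D$, $\Sig\in\Sbb^m$ and $\Z_i\in\R^{m\times m}$, and the side constraints are imposed on $(\db,\Sig)$.

Substituting $d_i=0$ and $d_i=1$ shows that \eqref{eMc} is equivalent to $\Z_i=d_i\Sig$ together with $\Lb\le\Sig\le\U$. Then \eqref{eInv} says that $\M(\db)\Sig=\I_m$, and \eqref{eObj} says that $\varphi\ge\Phi_\Bf(\M(\db))$. Thus \eqref{eMILP} minimizes the criterion over the admissible designs with $\Lb\le\M^{-1}(\db)\le\U$, and these include all optimal designs. We have proved the following theorem.

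\begin{theorem}[MILP formulation]\label{tMILP}
The SDP bounds are finite, and $U_{jk}=-L_{jk}=\alpha\|\h_j\|_1\|\h_k\|_1$ defines a valid pair. For every valid pair, the optimal value of \eqref{eMILP} is the optimal value of the criterion, and the vectors $\db$ occurring in its optimal solutions are exactly the optimal designs.
\end{theorem}

\section{Covariance bounds}\label{sBounds}

We next derive the analytical bounds of Harman and Rosa, any of which may replace \eqref{eBox}.

\subsection{General criteria}

Let $\Sig\in\Sc_\alpha$ and $q(\x)=\x'\Sig\x$. The function $q$ is nonnegative and convex. The eigenvalues of $\B_\ell'\Sig\B_\ell$ are nonnegative with sum at most $\alpha$, so
\begin{equation}\label{eBlock}
q(\B_\ell\ub)\le\alpha\|\ub\|^2\quad\text{for all }\ub\in\R^{s_\ell}.
\end{equation}
By \emph{weights} we mean a probability vector $\w\in\R^K$. Put $\N=\N(\w)=\sum_\ell w_\ell\B_\ell\B_\ell'$. Any $\x=\N\y$ in $\C(\N)$ is a weighted average of the vectors $\B_\ell\B_\ell'\y$. Hence, by convexity and \eqref{eBlock},
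\begin{equation}\label{eKey}
q(\x)\le\sum_\ell w_\ell\,q(\B_\ell\B_\ell'\y)\le\alpha\sum_\ell w_\ell\|\B_\ell'\y\|^2=\alpha\,\y'\N\y=\alpha\,\x'\N^+\x .
\end{equation}
The last equality is just $\N\N^+\N=\N$.

For $\x=\e_j\in\C(\N)$, inequality \eqref{eKey} reads $c_{jj}\le\alpha\N^+_{jj}$. Bounding $c_{kk}$ in the same way, possibly with other weights, and applying \eqref{eCS} gives the first type of bound.

\begin{theorem}[Type I bounds]\label{tI}
Let $\Sig\in\Sc_\alpha$, and let $\w,\tilde\w$ be weights with $\e_j\in\C(\N(\w))$ and $\e_k\in\C(\N(\tilde\w))$. Then
\[
|c_{jk}|\le\alpha\,[\N^+_{jj}(\w)\,\N^+_{kk}(\tilde\w)]^{1/2}.
\]
\end{theorem}

Now let $j\ne k$, $\e_j,\e_k\in\C(\N)$ and $\lambda=\lambda_{\max}(\E_{jk}'\N^+\E_{jk})$. Applying \eqref{eKey} to $\x=\E_{jk}(1,\pm1)'$ shows that $q(\e_j+\e_k)$ and $q(\e_j-\e_k)$ both lie in $[0,2\alpha\lambda]$. Their difference is $4c_{jk}$, which gives the second type.

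\begin{theorem}[Type II bounds]\label{tII}
Let $\Sig\in\Sc_\alpha$ and $j\ne k$, and let $\w$ be weights with $\e_j,\e_k\in\C(\N(\w))$. Then
\[
|c_{jk}|\le\frac\alpha2\,\lambda_{\max}(\E_{jk}'\N^+(\w)\E_{jk}).
\]
\end{theorem}

Harman and Rosa state each type for three choices of weights. To check that these qualify, we observe, as they do, that $\N(\w)=\A\A'$ for $\A=(\sqrt{w_1}\B_1,\ldots,\sqrt{w_K}\B_K)$. Thus $\C(\N(\w))$ is spanned by the columns of those $\B_\ell$ for which $w_\ell>0$.
\begin{itemize}
\item For the uniform weights, $\N$ is nonsingular, with $\N^+=K(\B\B')^{-1}$.
\item The Moore--Penrose weights $\w^{(j+)}$ are proportional to the norms of the blocks $\ub_\ell\in\R^{s_\ell}$ of $\B^+\e_j$. Only blocks of positive weight contribute to $\e_j=\sum_\ell\B_\ell\ub_\ell$, so $\e_j\in\C(\N(\w^{(j+)}))$.
\item The $\e_j$-optimal weights $\w^{(j*)}$ minimize $\N^+_{jj}(\w)$ subject to $\e_j\in\C(\N(\w))$, so they qualify by definition.
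\end{itemize}
Averaging two weight vectors unites their supports. Therefore, $(\w^{(j+)}+\w^{(k+)})/2$ and $(\w^{(j*)}+\w^{(k*)})/2$ qualify for Theorem~\ref{tII}. This gives all six inequalities in Theorems~1 and~2 of \citet{HR}.

\subsection{The classical criteria}

For $A$-optimality ($K=1$, $\B=\I_m$), Theorems~\ref{tI} and~\ref{tII} give $c_{jj}\le\alpha$ and $|c_{jk}|\le\alpha/2$ for $j\ne k$. For $MV$-optimality ($\B_\ell=\e_\ell$), inequality \eqref{eBox} already gives $|c_{jk}|\le\alpha$. For $I$-optimality ($K=1$, $\B=\F=(\f_1,\ldots,\f_n)$), the two theorems apply with $\N=\F\F'$. For $G$-optimality ($\B_\ell=\f_\ell$), they apply with $\N=\sum_iw_i\f_i\f_i'$.

\section{Extensions}\label{sExt}

The two results of this section are not needed above. They are proved in Appendix~\ref{sApp}.

\subsection{Sharp covariance bounds}

Rescaling $\e_j$ and $\e_k$ before adding them improves Theorem~\ref{tII}. Scaled test vectors of this kind are used in Lemma~1 of \citet{Bhela21}. For $K=1$, $\B=\I_m$ and $\Sig$ of rank one, the resulting bound is a classical refinement of the Cauchy--Schwarz inequality associated with Buzano and Richard; see (1.1) in \citet{PopaRasa}.

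\begin{theorem}[Two-sided bounds]\label{tSharp}
Let $\w$ be weights with $\e_j,\e_k\in\C(\N(\w))$. Write $\N^+(\w)=\G=(g_{rs})$ and $\gamma=(g_{jj}g_{kk})^{1/2}$. Every $\Sig\in\Sc_\alpha$ satisfies
\begin{equation}\label{eSharp}
\frac\alpha2(g_{jk}-\gamma)\le c_{jk}\le\frac\alpha2(g_{jk}+\gamma).
\end{equation}
If $K=1$, the two endpoints are exactly the SDP bounds.
\end{theorem}

With $\G=(\F\F')^{-1}$, this supplies the explicit solutions for $I$-optimality that are missing from Table~1 of \citet{HR}. In their example $\G=\mathrm{diag}(100,1)$, the Type~I and Type~II bounds on $|c_{12}|$ are $10\alpha$ and $50\alpha$, whereas the sharp bound is $5\alpha$.

\subsection{A formulation without an initial design}

Harman and Rosa point out that an admissible $\db_0$ may be hard to find under covariance constraints. A normalization in the manner of \citet{CharnesCooper} makes it unnecessary. Suppose that each side constraint either involves only $\db$ or has the form $\tr(\A\Sig)\le b$. Take $\Lb,\U$ from \eqref{eBox} with $\alpha=1$, and consider
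\begin{equation}\label{eHom}
\begin{aligned}
\max\quad&\tau\\
\text{s.t.}\quad&\tr(\B_\ell'\X\B_\ell)\le1,\quad\ell\in\{1{:}K\},\\
&\textstyle\sum_{i=1}^n\f_i\f_i'\Z_i=\tau\I_m,\quad\text{\eqref{eMc} with $\X$ in place of $\Sig$},
\end{aligned}
\end{equation}
where $\tau\ge0$, $\db\in\D$, $\X\in\Sbb^m$ and $\Z_i\in\R^{m\times m}$. The side constraints on $\db$ are kept, and each constraint $\tr(\A\Sig)\le b$ is replaced by $\tr(\A\X)\le b\tau$.

\begin{theorem}[Normalized formulation]\label{tHom}
An admissible design exists if and only if \eqref{eHom} has a feasible solution with $\tau>0$. In that case, the optimal value of \eqref{eHom} is the reciprocal of the optimal value of the criterion, and the vectors $\db$ occurring in its optimal solutions are exactly the optimal designs.
\end{theorem}

\section{Discussion}\label{sDisc}

The original proof rests on the inequality
\begin{equation}\label{eOld}
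\tr(\X'\Sig\X)\le\alpha\lambda_{\max}(\X'\N^+\X),\qquad\Sig\in\Sc_\alpha,\quad\C(\X)\subseteq\C(\N).
\end{equation}
It is obtained by inserting the projector $\N^{1/2}(\N^{1/2})^+$, bounding the trace of a product of nonnegative definite matrices, comparing the spectra of $\A\A'$ and $\A'\A$, and using $((\N^{1/2})^+)^2=\N^+$. The present proof uses none of these steps, and it differs in three respects.
\begin{enumerate}
\item The MILP formulation no longer depends on the Type~I and Type~II bounds. The single estimate \eqref{eBox} suffices, and it involves no auxiliary weights, eigenvalues or generalized inverses.
\item The Type~I and Type~II bounds need only the one-column case of \eqref{eOld}, which \eqref{eKey} proves in one line. The pseudoinverse serves only to write the result in its original form.
\item Section~\ref{sBounds} uses the trace constraints only through \eqref{eBlock}. Theorems~\ref{tI} and~\ref{tII} therefore hold for every $\Sig\in\Sbb^m_+$ with $\lambda_{\max}(\B_\ell'\Sig\B_\ell)\le\alpha$ for all $\ell$. Under this weaker assumption, \eqref{eOld} is false: take $K=1$, $\B=\X=\I_m$ and $\Sig=\alpha\I_m$ with $m\ge2$.
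\end{enumerate}
We have not tested whether the bounds \eqref{eSharp} or the program \eqref{eHom} reduce running times.

\appendix
\section{Proofs of the extensions}\label{sApp}

\begin{proof}[Proof of Theorem~\ref{tSharp}]
The matrix $\G$ is positive definite on $\C(\N)$, so $g_{jj},g_{kk}>0$. Put $\rho=g_{jk}/\gamma$ and $\x_\pm=\e_j/\sqrt{g_{jj}}\pm\e_k/\sqrt{g_{kk}}$. Then $\x_\pm'\G\x_\pm=2(1\pm\rho)$, and \eqref{eKey} gives $0\le q(\x_\pm)\le2\alpha(1\pm\rho)$. Since $q(\x_+)-q(\x_-)=4c_{jk}/\gamma$, we obtain \eqref{eSharp}.

Let $K=1$, so that $\G=(\B\B')^{-1}$. For $\x_\pm\ne\mathbf 0$, define
\[
\Sig_\pm=\alpha\,\frac{\G\x_\pm\x_\pm'\G}{\x_\pm'\G\x_\pm}.
\]
This matrix is nonnegative definite and $\tr(\B'\Sig_\pm\B)=\alpha$, so it lies in $\Sc_\alpha$. The $j$-th and $k$-th components of $\G\x_\pm$ are $\sqrt{g_{jj}}(1\pm\rho)$ and $\sqrt{g_{kk}}(\rho\pm1)$. Hence $(\Sig_\pm)_{jk}=\alpha\gamma(\rho\pm1)/2$, which are the endpoints in \eqref{eSharp}. The only excluded case is $\x_-=\mathbf 0$, that is, $j=k$. There the lower endpoint is $0$, and the zero matrix attains it.
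\end{proof}

\begin{proof}[Proof of Theorem~\ref{tHom}]
As in Section~\ref{sMILP}, every feasible solution satisfies $\Z_i=d_i\X$ and $\M(\db)\X=\tau\I_m$. If $\tau>0$, then $\M^{-1}(\db)=\X/\tau$, so $\db$ is admissible and $\tau\le1/\Phi_\Bf(\M(\db))$.

Conversely, let $\db$ be admissible. Put $\tau=1/\Phi_\Bf(\M(\db))>0$, $\X=\tau\M^{-1}(\db)$ and $\Z_i=d_i\X$. Then $\X\in\Sc_1$, so $\Lb\le\X\le\U$ by \eqref{eBox}, and all constraints hold. Thus, the largest feasible $\tau$ for an admissible $\db$ is $1/\Phi_\Bf(\M(\db))$, and no other design allows $\tau>0$.
\end{proof}

\end{document}
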